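\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\bx}{\boldsymbol x}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\be}{\boldsymbol e}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\bbeta}{\boldsymbol \beta}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{teo}{Theorem}
\newtheorem{lemma}[teo]{Lemma}
\newtheorem{definition}[teo]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[teo]{Remark}

\begin{document}

\title{\bf Identifying causal generalized linear models via second-moment perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Pearson risk has been proposed as a way of finding the causal parents of an exponential family target from a single environment. The proposal rests on a theorem of Polinelli, Vinciotti and Wit: a population maximum likelihood fit is causal exactly when its Pearson risk equals the dispersion parameter. Read literally, this statement is false, and its original proof sets aside a null set of distributions that is not defined. In this paper, we define the null set and give a short proof of the resulting theorem. The score equations involve only the first power of the target, whereas the Pearson risk also involves its square, so the risk of a non-causal fit can be moved without moving the fit. The theorem holds for finite and infinite bases and for every exponential dispersion family with at least three support points. For binary targets, it fails in this generality even after a null set is removed. We prove it for logistic regression on a non-empty set of covariates with a finite linear or spline basis.
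\end{abstract}

\section{Introduction}\label{sec:intro}

Causal discovery aims to separate the variables that produce an outcome from those that only predict it. In a structural causal model \citep{pearl09}, the former are the parents of the outcome in a directed graph. Regression does not single them out, since the children of the outcome are informative as well.

One way forward is to compare environments. \citet{peters16} look for sets of covariates given which the law of the target does not change between environments, and \citet{kook23} develop this idea for general responses. These methods need heterogeneous data.

A second way is to restrict the mechanisms. \citet{park18} identify graphs whose nodes have quadratic variance functions, using the fact that omitting a parent inflates the conditional variance. Their result excludes Bernoulli nodes and places a model on every variable. \citet{bodik25} restrict only the mechanism of the target, and assess a candidate set through the whole conditional distribution.

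\citet{polinelli24} also restrict only the target, but assess a candidate set through one number. Their main result, Theorem~3, says that a solution of the population score equations is the causal model if and only if its Pearson risk equals the dispersion parameter. \citet{lembo25} apply this criterion to dynamic networks. The only proof that we know of is the original one. It twice discards an unspecified null set of distributions, and it deduces the conditional law of the target from an information identity, which constrains only moments. In fact, the equivalence does not hold for all distributions, and for binary targets it need not hold for almost all. The printed statement therefore cannot be proved without amendment.

This paper proves the theorem with its null set made explicit. We construct perturbations of the covariate distribution that leave the score equations untouched and change the Pearson risk linearly. Neither information matrices nor the conditional law of the target given a candidate set are needed. The use of second moments to detect a missing parent is close to the overdispersion argument of \citet{park18}, although here the fit may be misspecified and may involve descendants. Our null sets adapt the Haar null, or shy, sets of \citet{christensen72} and \citet{hunt92}, which \citet{anderson01} extended to convex sets.

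In section~\ref{sec:model}, we set up the model and prove the characterization, first for targets with at least three values and then for logistic regression. Section~\ref{sec:examples} gives the counterexamples that make the amendments necessary. Section~\ref{sec:conclusion} discusses the scope of the results.

\section{Causal generalized linear model}\label{sec:model}

We first describe the space of models and its null sets. We then state and prove the characterization. Throughout, a \emph{bump} is a continuous, non-negative, non-zero function with compact support.

\subsection{Structural equation models and their null sets}

Let $Y$ be the target and $\bX=(X_1,\ldots,X_p)^\top$ the covariates. We write the exponential dispersion family \citep{mccullagh89} as
\[
k_\theta(y)=\exp\Big\{\frac{y\theta-b(\theta)}{a}\Big\},\qquad \theta\in\Theta,
\]
where $a=a(\phi)>0$ is known and $\Theta$ is an open interval. These are densities with respect to a measure $\nu$, not a point mass, on an open or closed set $\mathcal Y\subseteq\R$. The usual factor $e^{c(y;\phi)}$ is part of $\nu$. We use the standard facts that $k_\theta$ has mean $\dot b(\theta)$ and variance $a\ddot b(\theta)>0$, that $b$ is analytic, and that $\int e^{y\theta/a}d\nu$ can be differentiated repeatedly under the integral sign.

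Let $D$ index the descendants of $Y$, $N$ the other covariates, and $\PA\subseteq N$ the parents. A function of $\bx_S$ is \emph{strict} if it depends on every $x_j$ with $j\in S$. We fix a continuous strict function $f_{\PA}:\R^{\PA}\to\Theta$ and put $k(y|\bx)=k_{f_{\PA}(\bx_{\PA})}(y)$. Strictness of $f_{\PA}$ is the only consequence of faithfulness that we use.

\begin{definition}\label{def:model}
A model is a distribution of $(\bX,Y)$ on $\R^p\times\mathcal Y$ with density
\[
\pi(\bx_N)\,k(y|\bx)\,\kappa(\bx_D|\bx_N,y)
\]
with respect to $d\bx\,d\nu$, under which $Y$ and $f_{\PA}(\bX_{\PA})$ are square-integrable. The density $\pi$ and the conditional density $\kappa$ are bounded away from zero on compact sets, and are otherwise arbitrary.
\end{definition}

This is the factorization of a structural causal model, with the mechanisms of the covariates collected in two factors. We hold one of them fixed and vary the other, which we call $\gamma$. A \emph{perturbation} of $\pi$ is a continuous, compactly supported function $u(\bx_N)$ with $\int u\,d\bx_N=0$. A perturbation of $\kappa$ is a continuous, compactly supported function $u(\bx,y)$ with $\int u\,d\bx_D=0$.

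\begin{definition}\label{def:null}
A property holds for almost every $\gamma$ if there is a finite or infinite sequence of perturbations $u_n$ such that, for every $\gamma$ and all $\varepsilon_n>0$ with $\sum_n\varepsilon_n|u_n|\le\gamma/2$, the property holds with probability one at
\[
\gamma+\sum_n T_nu_n,\qquad T_n\sim\mathrm{Uniform}[-\varepsilon_n,\varepsilon_n]\ \text{ independently}.
\]
\end{definition}

Suitable $\varepsilon_n$ always exist, because $\gamma$ is bounded below on the support of each $u_n$. The perturbed joint density lies between $1/2$ and $3/2$ times the original one, so it is again a model and has an equivalent $L^2$ norm. The definition thus says that an arbitrarily small random change of any model avoids the exceptions. The mechanism of $Y$ is never changed.

\subsection{Characterization of the causal model}\label{sec:characterization}

Fix $S\subseteq\{1,\ldots,p\}$ and a finite or infinite basis $\psi_1,\psi_2,\ldots$ of continuous functions of $\bx_S$. We consider models under which the $\psi_i$ are square-integrable, and write $\mathcal F$ for their closed span in $L^2$. This space contains all $L^2$-convergent expansions $\bbeta^\top\psi$. As \citet{polinelli24} do implicitly, we assume that the basis can represent the causal model: $f_{\PA}\in\mathcal F$ if $\PA\subseteq S\subseteq N$. For other sets $S$, the basis may be misspecified in any way.

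A \emph{fit} is a continuous function $f:\R^S\to\Theta$ in $\mathcal F$, with $\dot b(f)$ square-integrable, that solves the score equations
\begin{equation}\label{eq:score}
\E[\psi_i(\bX_S)Y]=\E[\psi_i(\bX_S)\,\dot b(f(\bX_S))],\qquad i=1,2,\ldots
\end{equation}
Its Pearson risk is
\[
R(f)=\E[\rho_f(\bX,Y)],\qquad \rho_f(\bx,y)=\frac{(y-\dot b(f(\bx_S)))^2}{\ddot b(f(\bx_S))}.
\]
The first theorem collects the elementary facts. Its last two assertions are due to \citet{polinelli24}.

\begin{teo}\label{th:causal}
Every model has at most one fit. If $\PA\subseteq S\subseteq N$, this fit is $f_{\PA}$. Moreover, $R(f_{\PA})=a$.
\end{teo}
\begin{proof}
By the Cauchy--Schwarz inequality, \eqref{eq:score} extends from the $\psi_i$ to all of $\mathcal F$. Two fits $f$ and $g$ therefore satisfy $\E[(f-g)(\dot b(f)-\dot b(g))]=0$. As $\dot b$ is strictly increasing, $f=g$ almost surely, and hence everywhere by continuity. Given $\bX_N$, the target has mean $\dot b(f_{\PA})$ and variance $a\ddot b(f_{\PA})$. The mean gives the second assertion and the variance gives the third.
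\end{proof}

The main theorem adds the converse.

\begin{teo}\label{th:uniqueness}
Suppose that $\nu$ has at least three support points. Then any strict fit $f_S$ satisfies
\begin{equation}\label{eq:iff}
S=\PA\ \text{ and }\ f_S=f_{\PA}\qquad\text{if and only if}\qquad R(f_S)=a,
\end{equation}
outside a null set of models. More precisely, this holds
\begin{enumerate}
\item for every model, if $\PA\subseteq S\subseteq N$;
\item for every $\kappa$ and almost every $\pi$, if $S\subseteq N$ omits a parent;
\item for every $\pi$ and almost every $\kappa$, if $S$ contains a descendant.
\end{enumerate}
\end{teo}

Adding $tu$ to $\gamma$ changes an expectation $\E[G(\bX,Y)]$ by $t\,\delta_u[G]$, where $\delta_u[G]$ is the integral of $G$ against $uk\kappa$ if $\gamma=\pi$, and against $\pi ku$ if $\gamma=\kappa$. We call $u$ \emph{neutral} if
\[
\delta_u[g(\bx_S)]=0\ \text{ for all continuous } g,\qquad \delta_u[y\,\psi_i(\bx_S)]=0\ \text{ for all } i.
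\]
The score equations cannot detect a neutral perturbation. The next lemma shows that it is enough to find one that the Pearson risk does detect.

\begin{lemma}\label{lem:neutral}
Suppose that, for each $f$ that is a strict fit of some model, there is a neutral $u$ with $\delta_u[\rho_f]\ne0$. Then, for almost every $\gamma$, no strict fit has Pearson risk $a$.
\end{lemma}
\begin{proof}
The signed measure $\delta_u$ has compact support in $\bx_S$ and integrates $1+y^2$. Hence $\{f:\delta_u[\rho_f]\neq0\}$ is open in the space $C(\R^S,\Theta)$ with locally uniform convergence. This space is separable and metrizable, so countably many neutral perturbations $u_n$ suffice for all the $f$ in question. We use these in Definition~\ref{def:null}.

By dominated convergence, adding $\sum_nT_nu_n$ changes neither the law of $\bX_S$ nor any $\E[\psi_iY]$. The perturbed model thus has the same fit $f$ as the original one, or both have none. Suppose that $f$ exists and is strict. If its risk is infinite, it stays infinite. Otherwise the risk becomes
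\[
R(f)+\sum_nT_n\,\delta_{u_n}[\rho_f].
\]
Some coefficient $\delta_{u_n}[\rho_f]$ is non-zero. Given the other variables $T_m$, at most one value of $T_n$ makes the risk equal to $a$, so this event has probability zero.
\end{proof}

We build the perturbations by least squares. Take a bump $\chi$ and continuous functions $g_1,\ldots,g_m,v$ such that $v$ is not in the span of the $g_i$ in the $L^2$ space with weight $\chi$. If $e$ is the residual of $v$ on the $g_i$ in that space, then $r=\chi e$ is continuous, has compact support, and satisfies
\begin{equation}\label{eq:residual}
\int rg_i=0\quad(i=1,\ldots,m),\qquad \int rv=\int\chi e^2>0.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:uniqueness}]
In case 1, Theorem~\ref{th:causal} gives $f_S=f_{\PA}$ and $R(f_S)=a$, and strictness forces $S=\PA$. In the other cases $S\neq\PA$, so we must show that almost no model has a strict fit with risk $a$. Note that $\rho_f$ is a quadratic in $y$ with leading coefficient $w=1/\ddot b(f)>0$.

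\medskip\noindent\emph{Case 2: an omitted parent.}
Take $j\in\PA\setminus S$ and write $\bx_N=(x_j,\bz)$, so that $\bx_S$ is part of $\bz$. Let $\mu$ and $\mu_2$ be the first two moments of $k(\cdot|\bx)$. Since $f_{\PA}$ is continuous and strict, there are a compact interval $I$ and a non-empty open set $U$ such that $f_{\PA}(\cdot,\bz)$ is non-constant on $I$ for each $\bz\in U$.

For such $\bz$, the functions $1,\mu,\mu_2$ of $x_j$ are linearly independent on $I$. Indeed, a linear relation gives a polynomial $v$ of degree at most two with $\int v(y)e^{y\theta/a}d\nu=0$ on an interval of values of $\theta$. Differentiating once and twice gives the same equation for $yv$ and $y^2v$, and hence for $v^2$. So $v$ vanishes at three points, and $v=0$.

Now apply \eqref{eq:residual} in the variable $x_j$, with a fixed bump that is positive on $I$. This gives $r(x_j,\bz)$ with
\[
\int r\,dx_j=\int r\mu\,dx_j=0,\qquad \int r\mu_2\,dx_j>0\qquad(\bz\in U).
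\]
It is jointly continuous, since the least squares coefficients solve an invertible linear system that is continuous in $\bz$. Put $u=\eta(\bz)r$, with $\eta$ a bump supported in $U$. Then $\delta_u$ vanishes on functions of the form $g(\bx_S)$ and $yg(\bx_S)$. Hence $u$ is neutral and, for every $f$,
\[
\delta_u[\rho_f]=\int\eta\, w\,\Big(\int r\mu_2\,dx_j\Big)d\bz>0.
\]
Lemma~\ref{lem:neutral} applies.

\medskip\noindent\emph{Case 3: a descendant.}
Take $j\in S\cap D$. For $h\in\R$ and continuous, compactly supported functions $q$ on $\mathcal Y$ and $r$ on $\R^p$, consider the perturbation
\[
u(\bx,y)=\frac{q(y)}{k(y|\bx)}\,\{r(\bx-h\be_j)-r(\bx)\}
\]
of $\kappa$, where $\be_j$ is the $j$th unit vector. Write $\Delta g(\bx)=g(\bx+h\be_j)-g(\bx)$. Since $\pi$ and $k$ do not involve $x_j$, we have $\int u\,dx_j=0$ and
\begin{equation}\label{eq:product}
\delta_u[v(y)g(\bx)]=\int vq\,d\nu\ \int\pi\, r\,\Delta g\,d\bx.
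\end{equation}
If a continuous $g$ depends on $x_j$, the last integral can be made non-zero: choose $h$ with $\Delta g\not\equiv0$, and a bump $r$ supported where $\Delta g$ has one strict sign.

Suppose first that $\ddot b$ is not constant. Being analytic, it is then constant on no interval. A strict fit $f$ takes an interval of values along some line parallel to $\be_j$, so $w$ depends on $x_j$. By \eqref{eq:residual}, with a bump that is positive at three support points of $\nu$, there is a $q$ with
\[
\int q\,d\nu=\int yq\,d\nu=0,\qquad\int y^2q\,d\nu=1.
\]
By \eqref{eq:product}, $u$ is neutral and $\delta_u[\rho_f]=\int\pi r\Delta w\,d\bx$, which is non-zero for suitable $h$ and $r$. Lemma~\ref{lem:neutral} applies again.

If $\ddot b$ is constant, the family is Gaussian, and after an affine change of $Y$ we have $\dot b(\theta)=\theta$. A fit $f$ is then the orthogonal projection of $Y$ on $\mathcal F$, and $R(f)=\E[Y^2]-\E[f^2]$. We may assume that some $\psi_i$ depends on $x_j$, as otherwise no fit is strict. Choose $q$ with $\int q\,d\nu=0$ and $\int yq\,d\nu=1$, and choose $h$ and $r$ with $\int\pi r\Delta\psi_i\,d\bx\ne0$. By \eqref{eq:product}, adding $tu$ to $\kappa$ preserves the law of $\bX$ and the law of $Y$, but changes $\E[\psi_iY]$. The projection represents the functional $g\mapsto\E[gY]$ on $\mathcal F$, which is affine in $t$, so it equals $f_0+tf_1$ with $f_1\ne0$. The quadratic $\E[Y^2]-\E[(f_0+tf_1)^2]$ equals $a$ for at most two values of $t$. Definition~\ref{def:null} is therefore satisfied with the single perturbation $u$.
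\end{proof}

\begin{remark}
A search over all sets $S$ needs \eqref{eq:iff} for all of them at once. This holds for almost every $\pi$ and, given $\pi$, for almost every $\kappa$. Indeed, cases 1 and 2 do not involve $\kappa$, and for each factor we can merge the finitely many sequences $(u_n)$ and apply Fubini's theorem. The required measurability holds because the set of values of $(T_n)$ at which \eqref{eq:iff} fails is the projection of a Borel set of pairs $((T_n),f)$. Projections of Borel sets in Polish spaces are universally measurable \citep[Theorem 21.10]{kechris95}.
\end{remark}

\subsection{Causal logistic regression}\label{sec:logistic}

For a Bernoulli target, $\nu$ is counting measure on $\{0,1\}$, $a=1$ and $b(\theta)=\log(1+e^\theta)$. Now $y^2=y$, so the second moment cannot be moved separately from the first. Writing $m=\dot b(f)$, we have instead
\begin{equation}\label{eq:binary}
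\rho_f=1+\frac{(1-2m)(y-m)}{m(1-m)}=1-2(y-m)\sinh f.
\end{equation}
The first equality is familiar from goodness-of-fit testing \citep{hosmer97}. The same method works when the basis cannot reproduce $\sinh f$.

By a \emph{spline} we mean a continuous function that is a polynomial on each of the finitely many cells, bounded or not, of a rectangular grid. Linear functions, polynomials and additive polynomial splines are examples.

\begin{teo}\label{th:logistic}
Let $Y$ be Bernoulli, with $f_{\PA}$ additive or real-analytic. If $S\ne\emptyset$ and the basis consists of finitely many splines, then the conclusion of Theorem~\ref{th:uniqueness} holds.
\end{teo}
\begin{proof}
Case 1 is unchanged. Let $f$ be a strict fit, and take a common grid for the $\psi_i$. By \eqref{eq:binary} and Lemma~\ref{lem:neutral}, it suffices to find a neutral $u$ with $\delta_u[y\sinh f]\ne0$. We keep the notation of the previous proof.

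In case 2, choose an open cell on which $f$ is a non-constant polynomial. On no open subset of the cell is $\sinh f$ a polynomial, because its analytic continuation grows at least exponentially along some line. By the assumption on $f_{\PA}$, the function $\mu(\cdot,\bz)$ is non-constant for a dense set of $\bz$. Pick such a point $\bz_0$ whose $S$-coordinates lie in the cell. By \eqref{eq:residual}, there is a function $s(x_j)$ with $\int s\,dx_j=0$ such that $c(\bz)=\int s\mu\,dx_j$ is positive at $\bz_0$, and hence near $\bz_0$. By \eqref{eq:residual} again, there is a function $r(\bz)$, supported near $\bz_0$, that is orthogonal to all $\psi_i$ but not to $\sinh f$. Then $u=sr/c$ is neutral, and $\delta_u[y\sinh f]=\int r\sinh f\,d\bz\ne0$.

In case 3, choose an open cell on which the polynomial $f$ depends on $x_j$. Take a ball $B$ and $h\neq0$ such that $B$ and $B+h\be_j$ lie in the cell. On $B$,
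\[
\Delta\sinh f=2\cosh(f+\Delta f/2)\sinh(\Delta f/2).
\]
This is not a polynomial, because its analytic continuation grows at least exponentially along any line parallel to $\be_j$ on which the polynomial $f$ is non-constant. So \eqref{eq:residual} gives an $r$, supported in $B$, that is orthogonal to all $\Delta\psi_i$ but not to $\Delta\sinh f$ under the measure $\pi\,d\bx$. With $q(y)=2y-1$, equation \eqref{eq:product} shows that $u$ is as required.
\end{proof}

\section{Counterexamples}\label{sec:examples}

In this section, we show that the statement of \citet{polinelli24} has to be amended. Section~\ref{sec:poisson} shows that the null set cannot be dropped. Section~\ref{sec:binary} shows that Theorem~\ref{th:uniqueness} does not extend to two support points.

\subsection{Poisson regression: an exceptional model}\label{sec:poisson}

Consider the chain $X_1\to Y\to X_2$ with
\[
e^{X_1}\sim\mathrm{Exp}(1),\quad Y|X_1\sim\mathrm{Poisson}(e^{X_1}),\quad e^{X_2}|Y\sim\mathrm{Gamma}(Y+1,\text{rate }2).
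\]
Thus $X_2$ is a new draw from the posterior distribution of $X_1$ given $Y$, a standard way of producing an exchangeable pair. The joint density with respect to Lebesgue and counting measure is
\[
\frac{2^{y+1}}{(y!)^2}\exp\{(y+1)(x_1+x_2)-2e^{x_1}-2e^{x_2}\}.
\]
It is positive and has finite moments of all orders. It is faithful to the chain, since $Y$ depends on each $X_i$ both marginally and given the other, and $\mathrm{Cov}(X_1,X_2)=\mathrm{Var}(\E[X_1|Y])>0$.

The density is symmetric in $x_1$ and $x_2$, so $Y|X_2\sim\mathrm{Poisson}(e^{X_2})$. For $S=\{2\}$ and the basis $(1,x_2)$, the fit is therefore $f_S=x_2$. It is strict and has Pearson risk $1$, although $X_2$ is a child of $Y$. The reversed chain generates the same distribution, so no other observational criterion could identify the parent either.

\subsection{Logistic regression: failure beyond a null set}\label{sec:binary}

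By \eqref{eq:binary}, a Bernoulli fit with $\dot b(f_S)=\E[Y|\bX_S]$ has Pearson risk $1$, whatever the causal role of $\bX_S$. The intercept-only fit is of this kind, as is well known for the sample statistic \citep[section 4.4.5]{mccullagh89}. So, if $Y$ has a parent, \eqref{eq:iff} fails at $S=\emptyset$ for \emph{every} model.

An infinite basis causes failure for non-empty $S$ as well. Let $X_1$ and $X_2$ be independent standard normal parents, with $f_{\PA}=x_1+\tanh x_2$. Take $S=\{1\}$ and the Hermite polynomials as basis, so that $\mathcal F$ contains all square-integrable functions of $X_1$. The function $f_S=\operatorname{logit}\E[Y|X_1=x_1]$ is continuous and differs from $x_1$ by at most $1$. It is therefore a strict fit, and its risk is $1$.

The same reasoning applies to every continuous density between $1/2$ and $3/2$ times the normal one, with continuity of $f_S$ following from dominated convergence. For any sequence $(u_n)$, all the perturbed densities in Definition~\ref{def:null} are of this kind once the $\varepsilon_n$ are small enough for uniform convergence. The exceptional set is thus not null.

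\section{Conclusion}\label{sec:conclusion}

We have shown that, outside a null set of covariate distributions, the Pearson risk singles out the causal model among the strict solutions of the score equations. Apart from one Gaussian case, which is settled by Pythagoras' theorem, the proof consists of finding a direction in which the fit stays constant and the risk changes linearly.

The result is not the printed statement of \citet{polinelli24}, which is false, but the almost-everywhere statement that their proof aims for. It is proved for all families with at least three support points and for bases of any size. For binary targets that generality is impossible, and we have covered finite linear and spline bases. We have made the regularity conditions, which the original leaves open, concrete: the predictors are continuous and the densities are locally bounded away from zero.

Two extensions are not addressed here. As in the original definition, the covariates have a positive joint density, which excludes categorical variables. Also, our null sets refer to the space in which the mechanisms of the covariates are unrestricted, so a perturbation may add arrows pointing into covariates. Genericity within one prescribed sparse graph is a separate question.

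\begin{thebibliography}{99}

\bibitem[Anderson and Zame(2001)]{anderson01}
Anderson, R.~M. and W.~R. Zame (2001). Genericity with infinitely many parameters. \emph{Advances in Theoretical Economics 1}(1), Article 1.

\bibitem[Bodik and Chavez-Demoulin(2025)]{bodik25}
Bodik, J. and V. Chavez-Demoulin (2025). Structural restrictions in local causal discovery: identifying direct causes of a target variable. \emph{Biometrika}, doi:10.1093/biomet/asaf042.

\bibitem[Christensen(1972)]{christensen72}
Christensen, J.~P.~R. (1972). On sets of Haar measure zero in abelian Polish groups. \emph{Israel Journal of Mathematics 13}, 255--260.

\bibitem[Hosmer et~al.(1997)]{hosmer97}
Hosmer, D.~W., T. Hosmer, S. le Cessie, and S. Lemeshow (1997). A comparison of goodness-of-fit tests for the logistic regression model. \emph{Statistics in Medicine 16}, 965--980.

\bibitem[Hunt et~al.(1992)]{hunt92}
Hunt, B.~R., T. Sauer, and J.~A. Yorke (1992). Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces. \emph{Bulletin of the American Mathematical Society 27}, 217--238.

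\bibitem[Kechris(1995)]{kechris95}
Kechris, A.~S. (1995). \emph{Classical Descriptive Set Theory}. Springer.

\bibitem[Kook et~al.(2023)]{kook23}
Kook, L., S. Saengkyongam, A.~R. Lundborg, T. Hothorn, and J. Peters (2023). Model-based causal feature selection for general response types. arXiv:2309.12833.

\bibitem[Lembo et~al.(2025)]{lembo25}
Lembo, M., E. Riccardi, V. Vinciotti, and E.~C. Wit (2025). Causal drivers of dynamic networks. arXiv:2503.03333.

\bibitem[McCullagh and Nelder(1989)]{mccullagh89}
McCullagh, P. and J.~A. Nelder (1989). \emph{Generalized Linear Models} (2nd ed.). Chapman and Hall.

\bibitem[Park and Raskutti(2018)]{park18}
Park, G. and G. Raskutti (2018). Learning quadratic variance function (QVF) DAG models via overdispersion scoring (ODS). \emph{Journal of Machine Learning Research 18}(224), 1--44.

\bibitem[Pearl(2009)]{pearl09}
Pearl, J. (2009). \emph{Causality} (2nd ed.). Cambridge University Press.

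\bibitem[Peters et~al.(2016)]{peters16}
Peters, J., P. B\"uhlmann, and N. Meinshausen (2016). Causal inference by using invariant prediction: identification and confidence intervals. \emph{Journal of the Royal Statistical Society, Series B 78}, 947--1012.

\bibitem[Polinelli et~al.(2024)]{polinelli24}
Polinelli, A., V. Vinciotti, and E.~C. Wit (2024). Causal generalized linear models via Pearson risk invariance. arXiv:2407.16786.

\end{thebibliography}

\end{document}
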